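\documentclass[10pt,conference,letterpaper,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{question}{Question}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{statement}{Statement}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\newcommand{\e}{\varepsilon}
\newcommand{\Reps}{\mathcal{R}^{(\e)}_{W}}
\newcommand{\Rzero}{\mathcal{R}^{(0)}_{W}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The Additive Term in Zero vs.\ Small Error\\ for Deterministic Interference Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Levi, Vilenchik, Langberg and Effros conjectured that the zero-error sum capacity of a $k$-user deterministic interference channel can come within $\delta$ of a $1/k$ fraction of its $\e$-error sum capacity, with $\delta\to0$ as $\e\to0$. We show that only channels of capacity zero can do so: for $\e\le10^{-4}$, every other channel exceeds that fraction by at least $10^{-3}$ bits. We also construct, for every $k\ge2$, channels of arbitrarily large capacity that exceed it by at most $7$ bits for all $\e>0$. For small $\e$, the best additive term is therefore of constant order, however large $k$ and the capacity are.
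\end{abstract}

\section{Introduction}
\label{sec:intro}

A fixed network code for $k$ source/terminal pairs turns a network into a deterministic interference channel $W$. Each source chooses a symbol, and each terminal sees a function of the $k$ symbols. With this picture in mind, Levi, Vilenchik, Langberg and Effros \cite{LVLE} asked how far the zero-error sum capacity $\Rzero$ of such a channel can fall below the sum capacity $\Reps$ at average error $\e$.

One can always keep the fastest user of an $\e$-error code, freeze the others, and discard the messages that are decoded wrongly. This shows that $\Rzero$ is at least $\Reps/k$, up to a term that vanishes with $\e$. The central conjecture of \cite{LVLE} is that some channels allow nothing better, again up to a term that vanishes with $\e$. A channel with constant outputs has this property for trivial reasons, so the conjecture has content only for channels of positive capacity.

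\begin{question}
\label{q:main}
For small $\e$, how small can $\Rzero-\Reps/k$ be on a deterministic interference channel of positive capacity? Must it grow with the capacity?
\end{question}

\subsection{Our contribution}

We answer Question~\ref{q:main} up to an absolute constant factor. For every $k\ge2$, every $0<\e\le10^{-4}$ and every $R>0$,
\begin{equation}
\label{eq:main}
10^{-3}\ \le\ \inf_{W:\ \Rzero\ge R}\left(\Rzero-\frac{\Reps}{k}\right)\ \le\ 7 .
\end{equation}
The left inequality refutes the conjecture for channels of positive capacity. The right inequality shows that the conjectured factor $k$ is nevertheless correct, and that the conjecture becomes true when its vanishing term is replaced by a constant.

Sections~\ref{sec:model} and~\ref{sec:pre} give the model and the background. There we also show that the two-user erasure/identity channels, proposed in \cite{LVLE} as witnesses, cannot give a bounded term as the capacity grows and the error vanishes.

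Section~\ref{sec:lower} proves the left inequality. If it failed, two users would both operate at nearly their single-user limits. We show that one of them could then send a bit, with no error, on top of most of the other's messages. The terminals may need side information for this. An entropy inequality shows that whenever they do, the channel itself can carry that information cheaply.

Section~\ref{sec:upper} proves the right inequality, using channels that erase a varying number of input bits. The average loss is about four bits per user, but long erasures are frequent enough that no zero-error code can avoid them. Section~\ref{sec:conc} lists open problems.

\section{Model}
\label{sec:model}

We use the model of \cite{LVLE}, with $k\ge2$ users. Logarithms are to base $2$ unless stated otherwise.

\textbf{Channel}: A channel $W=(W_1,\dots,W_k)$ consists of $k$ functions on a product of $k$ finite input alphabets. On input $(x_1,\dots,x_k)$, terminal $i$ receives $W_i(x_1,\dots,x_k)$. In \cite{LVLE} all alphabets are equal. This can be arranged, with no change in any capacity, by duplicating input symbols and adding unused output symbols.

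\textbf{Codes}: In a code of block length $n$, source $i$ maps a message in $[M_i]$ to a word of length $n$. The channel acts letter by letter, and terminal $i$ estimates message $i$ from its own output. The sum rate is $\frac1n\sum_i\log M_i$. The error is the fraction of message tuples on which some terminal is wrong.

\textbf{Capacities}: $\Reps$ is the supremum of the sum rates of codes, of any block length, with error at most $\e$. We write $C_W$ for the usual sum capacity, in which the error tends to $0$ as $n\to\infty$. Thus $\Rzero\le C_W\le\Reps$ for all $\e>0$.

\textbf{Single-user limit}: Let $N$ be the largest number of values that some $W_i$ takes as $x_i$ varies and the other inputs stay fixed. Letting only that source transmit gives
\begin{equation}
\label{eq:N}
\log N\le\Rzero .
\end{equation}
If $N=1$, no terminal's output depends on its own source, and $\Reps=0$ for $0\le\e<1/2$. Hence $\Rzero>0$ if and only if $N\ge2$.

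For two users we denote the inputs by $X,Y$ and the outputs at terminals $1$ and $2$ by $Z,T$. Under any input distribution, $H(Z|Y)$ and $H(T|X)$ are at most $\log N$.

A deterministic multiple access channel is the special case $W_1=\dots=W_k$. Its zero-error capacity equals its maximal-error capacity.

\section{Preliminaries and previous work}
\label{sec:pre}

The following is the second part of \cite[Statement 1]{LVLE}, in the $k$-user form given in the conclusion of that paper. We have added the condition $\Rzero>0$ to exclude the trivial witnesses.

\begin{statement}
\label{state:1}
There is a function $\delta(\e)$, tending to $0$ with $\e$, such that for every $\e>0$ some $k$-user channel $W$ satisfies
\[
0<\Rzero\le\frac{\Reps}{k}+\delta(\e).
\]
\end{statement}

\subsection{Previous work}

Dueck \cite{Dueck} separated the maximal-error and average-error capacity regions of a particular deterministic multiple access channel. Noorzad, Langberg and Effros \cite{NLE} later used his channel to study encoder cooperation.

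The binary channel with outputs $\max(x,y)$ and $\min(x,y)$, discussed in \cite{KO,LVLE}, has $\mathcal{R}^{(1/4)}_W=2$. A line of upper bounds going back to Holzman and K\"orner \cite{HK} has recently reached $\Rzero<1.0566$, due to Sha \cite{Sha}. So $\Rzero-\Reps/2$ can be below $0.057$ at $\e=1/4$. This example concerns neither small error nor large capacity.

For small $\e$, the closest work is \cite{LVLE} itself. For each fixed $n\ge2$ and $\gamma>0$, and all large $q$, it gives channels with $\Reps=2q$ on which zero-error codes of block length $n$ have sum rate at most $2q(1-1/n)(1+\gamma)$. This does not bound $\Rzero$. We know of no published result that gives either inequality in \eqref{eq:main}.

Several of our tools are classical. Inequality \eqref{eq:outer} is a sum-rate bound of the kind used by El Gamal and Costa \cite{EC}. Lemma~\ref{lem:price} is the binning argument for deterministic broadcast channels \cite{Pinsker,Marton}. When both terminals are told the other source's input, as may happen in Section~\ref{sec:lower}, one obtains a non-adaptive two-way channel, whose zero-error capacity was studied by Gu and Shayevitz \cite{GS}. Proposition~\ref{prop:converse} combines the step-by-step argument of Shannon's zero-error feedback converse \cite{Shannon} with the monochromatic rectangles of communication complexity \cite{KN}. The sets $S_d$ in Section~\ref{sec:upper} form a random disperser, as in \cite{RT}.

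\subsection{Erasure/identity channels}

A two-user channel is an \emph{erasure/identity} channel if each input $(x,y)$ is either delivered intact, $x$ to terminal $1$ and $y$ to terminal $2$, or replaced by an erasure symbol at both terminals. Random channels of this type are the candidates of \cite{LVLE}, and they appear in \cite{NELH} in a study of cooperation. The next result explains why we need a different family.

\begin{theorem}
\label{the:erasure}
Every two-user erasure/identity channel with $C_W\ge2$ satisfies
\[
\Rzero\ge\frac{C_W}{2}+\log C_W-2\log\log C_W-O(1),
\]
where the implied constant is absolute.
\end{theorem}

\begin{proof}
Put $r=\Rzero$ and $g=r-C_W/2$. By Fano's inequality, there are independent $X,Y$ with $H(Z|Y)+H(T|X)\ge C_W$. Both terms are at most $r$. So $g\ge0$, and by symmetry we may assume $H(Z|Y)\ge r-g$ and $H(T|X)\ge r-2g$. We may also assume that $r$ is large and $g\le\log r$, since otherwise the claim is immediate. In particular $r=\Theta(C_W)$.

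Let $p$ be the probability of an erasure, and let $\pi$ be the probability of the likeliest value of $Y$. Conditioning on whether the respective event occurs gives $H(Z|Y)\le1+(1-p)r$ and $H(T|X)\le1+(1-\pi)r$. Hence $p+\pi\le(3g+2)/r$.

Draw $m=\lfloor r/\log^2r\rfloor$ independent copies $Y_1,\dots,Y_m$ of $Y$, independently of $X$. Let $B$ be the set of values drawn, and let $A$ be the set of $x$ for which no $(x,Y_j)$ is erased. The channel is the identity on $A\times B$, so $|A||B|\le2^r$. Let $\mathcal E$ be the event that $X\in A$ and $|B|\ge m/2$. Since $\E[m-|B|]\le m^2\pi/2$, we have $1-\Pr[\mathcal E]\le m(p+\pi)=O(1/\log r)$. Conditioning on whether $\mathcal E$ occurs,
\[
r-g\le H\big(W_1(X,Y_1)\,\big|\,Y_1,\dots,Y_m\big)\le1+r-\Pr[\mathcal E]\log(m/2).
\]
Thus $g\ge\log r-2\log\log r-O(1)$.
\end{proof}

\section{A lower bound for all channels of positive capacity}
\label{sec:lower}

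\begin{theorem}
\label{the:lower}
Let $k\ge2$ and $0\le\e\le10^{-4}$. Every $k$-user deterministic channel with $\Rzero>0$ satisfies, in bits,
\[
\Rzero\ge\frac{\Reps}{k}+10^{-3}.
\]
In particular, Statement~\ref{state:1} is false for every $k\ge2$.
\end{theorem}

By monotonicity it suffices to take $\e=10^{-4}$. In the rest of this section, entropies and rates are in nats, and $r$ denotes $\Rzero$ in nats.

A \emph{slice} of $W$ is a two-user channel obtained by fixing the inputs of sources $3,\dots,k$ and ignoring their terminals. For $k=2$ the only slice is $W$. Our first definition puts a price on side information.

\begin{definition}
An $(\ell,A,B)$ \emph{helper code for terminal $1$} is a scheme of block length $\ell$ for $W$ of the following form. Source $2$ encodes a pair in $[A]\times[B]$, and all other sources send fixed words. Terminal $2$ always recovers the first entry, and terminal $1$ always recovers the second. Terminal $1$ is \emph{cheap} if it has a helper code with
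\begin{equation}
\label{eq:cheap}
\ell r-\ln A<\tfrac19\ln B .
\end{equation}
The same notions for terminal $2$ are defined by exchanging users $1$ and $2$. An \emph{augmented slice} is a slice in which terminal $1$, if cheap, is also given $y$, and terminal $2$, if cheap, is also given $x$.
\end{definition}

Fixing the second entry gives an ordinary zero-error code, so $\ln A\le\ell r$. Therefore \eqref{eq:cheap} forces $B\ge2$.

\begin{definition}
Let $V=(V_1,V_2)$ be a two-user channel and $K$ a positive integer. Let $P$ be a distribution of $(X,Y)$, not necessarily a product, extended to $Z=V_1(X,Y)$ and $T=V_2(X,Y)$. Omitting terms with denominator zero, put
\begin{align*}
u(P)&=\sum_{y,z}\Big(P(y,z)-\frac{P(y)}{K}\Big)_+, &
\kappa(P)&=\sum_{x,t}\frac{P(x,t)^2}{P(x)},\\
\varphi_1(P)&=\sum_{x,y,z:\,V_1(x,y)\ne z}\frac{P(x,z)P(y,z)}{P(z)}, &
\varphi_2(P)&=\sum_{x,y,t:\,V_2(x,y)\ne t}\frac{P(x,t)P(y,t)}{P(t)}.
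\end{align*}
The \emph{defect} of $P$ is $\Delta_K(P)=2u(P)+\kappa(P)+2\varphi_1(P)+2\varphi_2(P)$.
\end{definition}

All four quantities lie in $[0,1]$. The first two are small when each output is well spread given the interfering input. The last two are small when the preimages of the outputs are close to rectangles.

The theorem rests on three propositions. The first extracts a distribution of small defect from a counterexample, the second turns it into a zero-error code, and the third pays for the side information.

\begin{proposition}
\label{prop:extract}
Suppose that $W$ violates Theorem~\ref{the:lower}. Then $r\le\ln N+0.0008$. Moreover, after renumbering the users, there is an augmented slice such that the channel $V$ formed by three uses of it has a product input distribution $P^\circ$ with $\Delta_{N^3}(P^\circ)\le1/3$.
\end{proposition}

\begin{proposition}
\label{prop:matching}
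If a two-user channel $V$ has a product input distribution $P$ with $\Delta_K(P)<1$, then it has a zero-error code of block length $1$ with $M_1\ge(1-\Delta_K(P))K$ and $M_2=2$.
\end{proposition}

\begin{proposition}
\label{prop:pay}
If an augmented slice has a zero-error code of block length $n$ with $M_1=M$ and $M_2=2$, then $nr\ge\ln(2M)-\frac13\ln2$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{the:lower}]
Let $W$ be a counterexample. By Propositions~\ref{prop:extract} and~\ref{prop:matching}, some augmented slice has a zero-error code of block length $3$ with $M_1\ge\frac23N^3$ and $M_2=2$. Proposition~\ref{prop:pay} gives
\[
3r\ge3\ln N+\ln\tfrac43-\tfrac13\ln2>3\ln N+0.05 .
\]
This contradicts $r\le\ln N+0.0008$.
\end{proof}

\subsection{The price of side information}

\begin{proof}[Proof of Proposition~\ref{prop:pay}]
Run the code $L$ times on $W$, with the other sources fixed as in the slice. We first describe what a cheap terminal must be told in order to decode.

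If terminal $1$ is cheap, source $2$ tells it the $L$ bits that it sent. This is one of $2^L$ values.

Suppose that terminal $2$ is cheap. For a codeword $x$ of source $1$, let $t_0(x)$ and $t_1(x)$ be the unaugmented output words at terminal $2$ under the two messages of source $2$. They differ, since the code has zero error. A \emph{rule} is a tuple $(f_1,\dots,f_L)$ of functions from output words to $\{0,1\}$. It \emph{suits} the codeword sequence $(x^1,\dots,x^L)$ if $f_j(t_\beta(x^j))=\beta$ for all $j$ and $\beta$. A uniformly random rule suits a given sequence with probability $4^{-L}$. By a union bound over the $M^L$ sequences, some list of $\lfloor4^LL\ln M\rfloor+1$ rules contains a suitable rule for each of them. Source $1$ tells terminal $2$ which rule on this list to use.

To deliver one of $J$ values to a cheap terminal, append $h=\lceil\ln J/\ln B\rceil$ copies of a fixed helper code satisfying \eqref{eq:cheap}. The second entries carry the value. The first entries carry $h\ln A$ nats of new message for the sender's own terminal, and
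\[
h\ell r-h\ln A\le\tfrac19(\ln J+\ln B).
\]
The whole scheme is a zero-error code for $W$, so its sum rate is at most $r$. Hence
\[
L\ln(2M)\le nLr+\tfrac19(L\ln2+L\ln4)+o(L).
\]
Divide by $L$ and let $L\to\infty$.
\end{proof}

If a terminal is not cheap, we get an entropy inequality instead.

\begin{lemma}
\label{lem:price}
If terminal $1$ is not cheap, then every input distribution on every slice satisfies $H(Z|T,X)\le9\,(r-H(T|X))$. If terminal $2$ is not cheap, then likewise $H(T|Z,Y)\le9\,(r-H(Z|Y))$.
\end{lemma}

\begin{proof}
We prove the first claim. By averaging we may assume that $X$ is constant, and by continuity that $Y$ has rational probabilities. Since $H(T)\le r$, we may assume $H(Z|T)>0$. Fix $0<h<H(Z|T)$, and let $\ell\to\infty$ through multiples of a common denominator of the probabilities.

There are $A=e^{\ell H(T)-o(\ell)}$ words $t$ of length $\ell$ and type $P_T$. Each has joint type $P_{ZT}$ with $e^{\ell H(Z|T)-o(\ell)}$ words $z$, which we call its partners. Source $2$ can produce any such output pair $(z,t)$, letter by letter. Assign the words $z$ independently and uniformly to $B=\lceil e^{\ell h}\rceil$ bins. The probability that some $t$ has no partner in some bin is at most
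\[
AB\exp\big(-e^{\ell(H(Z|T)-h)-o(\ell)}\big)<1
\]
for large $\ell$. So there is an $(\ell,A,B)$ helper code in which terminal $2$ reads $t$ and terminal $1$ reads the bin of $z$. As \eqref{eq:cheap} fails for this code, letting $\ell\to\infty$ gives $r-H(T)\ge h/9$. Now let $h\to H(Z|T)$.
\end{proof}

\subsection{From an $\e$-error code to a small defect}

We will condition on correct decoding, which makes the inputs slightly dependent. Fano's inequality would not do here, because its loss grows with the alphabets. The next lemma restores independence at a cost that does not.

\begin{lemma}
\label{lem:defect}
Suppose that $V_1(\cdot,y)$ and $V_2(x,\cdot)$ take at most $K$ values for all $x,y$. Let $P$ and $P^\circ$ be input distributions with $P^\circ\ge(1-\eta)P$ pointwise, where $0<\eta<1$. Then, with all information quantities computed under $P$,
\[
\Delta_K(P^\circ)\le\sqrt{2(\ln K-H(Z|Y))}+\frac1K+\big(\ln K-H(T|X)\big)+2I(X;Y|Z)+2I(X;Y|T)+11\eta .
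\]
\end{lemma}

\begin{proof}
Let $p$ be a distribution on $K$ points, and let $\tau=\sum_i(p_i-1/K)_+$ be its total variation distance from uniform. Pinsker's inequality gives $2\tau^2\le\ln K-H(p)$. Also,
\[
\sum_ip_i^2=\frac1K+\sum_i\Big(p_i-\frac1K\Big)^2\le\frac1K+2\tau^2 .
\]
Applying these facts to the conditional distributions of $Z$ given $Y$ and of $T$ given $X$, and averaging, we get
\[
2u(P)\le\sqrt{2(\ln K-H(Z|Y))},\qquad \kappa(P)\le\frac1K+\ln K-H(T|X).
\]
Next, $I(X;Y|Z)$ is the divergence of $P(x,y,z)$ from the distribution $P(x,z)P(y,z)/P(z)$. The event $V_1(x,y)=z$ has probability $1$ under the former and $1-\varphi_1(P)$ under the latter. So $I(X;Y|Z)\ge-\ln(1-\varphi_1(P))\ge\varphi_1(P)$. Similarly $I(X;Y|T)\ge\varphi_2(P)$.

It remains to show that $\Delta_K(P^\circ)\le\Delta_K(P)+11\eta$. Write $P^\circ=(1-\eta)P+\eta P'$ for a distribution $P'$. The functions $u$ and $\kappa$ are convex with values in $[0,1]$, so each increases by at most $\eta$. For $z$ with $P(z)>0$, put $p_z=(1-\eta)P(z)\le P^\circ(z)$ and
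\[
w_z=\sum_{x,y:\,V_1(x,y)=z}P(x|z)P(y|z)\in[0,1].
\]
Then
\[
1-\varphi_1(P^\circ)\ge\sum_zw_z\frac{p_z^2}{P^\circ(z)}\ge\sum_zw_z\big(p_z-(P^\circ(z)-p_z)\big)\ge(1-\eta)(1-\varphi_1(P))-\eta .
\]
So $\varphi_1$ increases by at most $2\eta$, and the same holds for $\varphi_2$. The defect increases by at most $(2+1+4+4)\eta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:extract}]
Put $c=10^{-3}\ln2$, $\e'=-\ln(1-\e)$ and $s=0.0016$, so that $2c+2\e'<s$. By assumption there is a code of some block length $n$, with error at most $\e$ and sum rate above $k(r-c)$. Renumber the users so that $M_1$ and $M_2$ are the two largest message sizes. Then
\begin{equation}
\label{eq:rate}
\tfrac1n\ln(M_1M_2)\ge2r-2c .
\end{equation}
By averaging, we can fix the other messages so that terminals $1$ and $2$ are both correct on a set $\Gamma\subseteq[M_1]\times[M_2]$ of size at least $(1-\e)M_1M_2$. At each time $j$, users $1$ and $2$ now see a slice of $W$.

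Let $(U_1,U_2)$ be uniform on $\Gamma$, and let $X_j,Y_j,Z_j,T_j$ be the resulting inputs and outputs. Then $Z^n$ determines $U_1$, $T^n$ determines $U_2$, and
\begin{equation}
\label{eq:joint}
H(U_1,U_2)\ge\ln(M_1M_2)-\e',\qquad I(X_j;Y_j)\le I(U_1;U_2)\le\e'.
\end{equation}
Define $a_j=r-H(Z_j|Y_j)$ and $b_j=r-H(T_j|X_j)$. Both are at least $r-\ln N\ge0$. A bar denotes an average over $j$, and we put $d=\bar a+\bar b$. We have
\[
\ln M_1-\e'\le H(U_1|U_2)=H(Z^n|U_2)\le\sum_jH(Z_j|Y_j).
\]
Adding the symmetric inequality and using \eqref{eq:rate} gives $d\le s$. In particular $r-\ln N\le s/2$, which is the first claim.

Since $Z^n$ determines $X^n$,
\begin{equation}
\label{eq:outer}
H(U_1,U_2)=H(Z^n)+H(T^n|Z^n,X^n)\le\sum_j\big(H(Z_j)+H(T_j|Z_j,X_j)\big).
\end{equation}
When $Z$ is a function of $(X,Y)$, expanding $I(X;Y,Z)$ in two ways gives $I(X;Z)=I(X;Y)+H(Z|Y)-I(X;Y|Z)$. Therefore
\begin{align*}
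H(Z)+H(T|Z,X)&=I(X;Z)+H(Z,T|X)\\
&=H(Z|Y)+H(T|X)+H(Z|T,X)+I(X;Y)-I(X;Y|Z).
\end{align*}
Substituting this in \eqref{eq:outer}, and using \eqref{eq:rate} and \eqref{eq:joint}, we obtain
\begin{equation}
\label{eq:dichotomy}
\frac1n\sum_jI(X_j;Y_j|Z_j)\le s-d+\frac1n\sum_jH(Z_j|T_j,X_j).
\end{equation}

Let $\tilde Z_j,\tilde T_j$ be the outputs of the augmented slice at time $j$. We claim that
\[
\frac1n\sum_jI(X_j;Y_j|\tilde Z_j)\le s-d+9\bar b .
\]
If terminal $1$ is not cheap, this follows from \eqref{eq:dichotomy} and Lemma~\ref{lem:price}. If it is cheap, then $\tilde Z_j$ contains $Y_j$, so the left side is $0$, while the right side is nonnegative. The symmetric bound holds for $\tilde T_j$, with $\bar a$ in place of $\bar b$. Thus $F_j=I(X_j;Y_j|\tilde Z_j)+I(X_j;Y_j|\tilde T_j)$ satisfies
\[
\bar F\le2(s-d)+9d\le9s .
\]

Let $P_j$ be the distribution of $(X_j,Y_j)$. Let $P_j^\circ$ be the distribution of the inputs at time $j$ when the messages are uniform on all of $[M_1]\times[M_2]$. Then $P_j^\circ$ is a product distribution and $P_j^\circ\ge(1-\e)P_j$. Augmentation changes neither $H(Z_j|Y_j)$ and $H(T_j|X_j)$ nor the number of outputs at a terminal when the interfering input is fixed. So Lemma~\ref{lem:defect} applies to three uses of the augmented slice, with $P=P_j^{\otimes3}$, $K=N^3\ge8$ and $\eta=3\e$. As $\ln N\le r$, it gives
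\[
\Delta_{N^3}\big((P_j^\circ)^{\otimes3}\big)\le\sqrt{6a_j}+\tfrac18+3b_j+6F_j+33\e .
\]
By concavity, the average of the right side over $j$ is at most
\[
\sqrt{6s}+\tfrac18+57s+33\e<0.098+0.125+0.0912+0.0033<\tfrac13 .
\]
Some $j$ therefore gives the required slice and distribution.
\end{proof}

\subsection{From a small defect to a zero-error code}

\begin{proof}[Proof of Proposition~\ref{prop:matching}]
Write $P=P_X\times P_Y$. Draw $Y_0,Y_1$ independently from $P_Y$. These will be the codewords of source $2$. For $\beta\in\{0,1\}$, put $z_\beta(x)=V_1(x,Y_\beta)$ and $t_\beta(x)=V_2(x,Y_\beta)$.

Give an output $z$ of terminal $1$ color $0$ if $P(z|Y_0)\ge P(z|Y_1)$, and color $1$ otherwise. Say that $x$ is \emph{misread at terminal $1$} if $z_0(x)\ne z_1(x)$ and, for some $\beta$, the output $z_\beta(x)$ does not have color $\beta$. Define colors and misreading at terminal $2$ in the same way, with $t$ in place of $z$. We claim that
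\begin{equation}
\label{eq:misread}
\E\,P_X\{x:\ x\text{ is misread at terminal }i\}\le2\varphi_i(P),\qquad i=1,2 .
\end{equation}

Take $i=1$, the other case being identical. Fix $z$ with $p=P(z)>0$, and put
\[
\Omega_\beta=\{x:z_\beta(x)=z\},\qquad p_\beta=P_X(\Omega_\beta),\qquad v_\beta=P_X(\Omega_\beta\setminus\Omega_{1-\beta}).
\]
If $z$ has color $\beta$, the inputs misread on account of $z$ are those in $\Omega_{1-\beta}\setminus\Omega_\beta$. Since $v_0-v_1=p_0-p_1$, they have mass $\min(v_0,v_1)$. This minimum is at most $v_1$ and at most $p_0$, so
\[
p\min(v_0,v_1)\le p_0v_1+(p-p_0)_+\,p_0 .
\]
Also $v_1\ge(p_1-p_0)_+$ and $\E[p_1|Y_0]=p$, so $\E[v_1|Y_0]\ge(p-p_0)_+$. It follows that
\[
\E\min(v_0,v_1)\le\frac{2\,\E[p_0v_1]}{p}=2\sum_{x,y:\,V_1(x,y)\ne z}\frac{P(x,z)P(y,z)}{P(z)} .
\]
Summing over $z$ proves \eqref{eq:misread}.

Call $x$ \emph{good} if it is misread at neither terminal and $t_0(x)\ne t_1(x)$. The expected mass of the inputs with $t_0(x)=t_1(x)$ is $\kappa(P)$. So the good inputs have expected mass at least $1-\kappa(P)-2\varphi_1(P)-2\varphi_2(P)$.

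Form a bipartite multigraph whose two sides are copies of the output alphabet of terminal $1$. Each good $x$ is an edge from $z_0(x)$ on the left to $z_1(x)$ on the right. Let $\mathcal A$ be a maximum matching. By K\H{o}nig's theorem, there is a vertex cover with left part $C_0$ and right part $C_1$ such that $|C_0|+|C_1|=|\mathcal A|$. Hence
\[
P_X\{x:\ x\text{ is good}\}\le\sum_{\beta}\sum_{z\in C_\beta}P(z|Y_\beta)\le\frac{|\mathcal A|}{K}+\sum_\beta\sum_z\Big(P(z|Y_\beta)-\frac1K\Big)_+ .
\]
The last double sum has expectation $2u(P)$. Thus $\E|\mathcal A|\ge(1-\Delta_K(P))K$. Fix $Y_0,Y_1$ for which $|\mathcal A|$ is at least this large, and let $\mathcal A$ be the codebook of source $1$.

Terminal $2$ recovers $\beta$ as the color of its output. For terminal $1$, suppose that $z_\beta(x)=z_{\beta'}(x')=z$ for distinct $x,x'\in\mathcal A$. Since $\mathcal A$ is a matching, $\beta\ne\beta'$, say $\beta=0$ and $\beta'=1$. For the same reason, $z_1(x)\ne z$ and $z_0(x')\ne z$. As $x$ is not misread, $z$ has color $0$. As $x'$ is not misread, $z$ has color $1$. This contradiction shows that the code has zero error.
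\end{proof}

\section{Channels with a bounded additive term}
\label{sec:upper}

We now show that Theorem~\ref{the:lower} is optimal up to the value of its constant, even for channels of large capacity.

\begin{theorem}
\label{the:upper}
For every $k\ge2$ and every $q$ that is sufficiently large in terms of $k$, there is a $k$-user deterministic channel $W$ with input alphabets $\{0,1\}^q$ such that
\[
C_W\ge k(q-4.005)\qquad\text{and}\qquad\Rzero\le q+\log7.95 .
\]
In particular, $\Rzero\le\Reps/k+7$ for all $\e>0$. The zero-error bound holds even if the terminals decode jointly and every source sees all past outputs.
\end{theorem}

\begin{corollary}
\label{cor:main}
Fix $k\ge2$ and $0<\e\le10^{-4}$. Then \eqref{eq:main} holds for every $R>0$. Among channels of positive capacity with input alphabets of size $2^q$, the largest ratio $\Reps/\Rzero$ is $k-\Theta(1/q)$ as $q\to\infty$. Both assertions remain true with $C_W$ in place of $\Reps$, and within the class of deterministic multiple access channels.
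\end{corollary}

\begin{proof}
Combine Theorems~\ref{the:lower} and~\ref{the:upper}, using $C_W\le\Reps$ and $\Rzero\le kq$. For multiple access channels, give all the outputs in Theorem~\ref{the:upper} to one receiver.
\end{proof}

\subsection{Truncation channels}

Put $\Sigma=\{0,1\}^q$, $Q=2^q$, $D=q^6$ and $m^*=q^{8(k-1)}$. Asymptotic notation refers to $q\to\infty$ with $k$ fixed.

\begin{definition}
A \emph{random truncation channel} is determined by the following independent choices. For each $\mathbf x\in\Sigma^k$, draw an integer $G(\mathbf x)\ge0$ with $\Pr[G(\mathbf x)\ge j]=2^{-j}$. For each $d\in[D]$, form $S_d\subseteq\Sigma$ by including each symbol with probability $q^{-4}$.

Call $\mathbf x=(x_1,\dots,x_k)$ \emph{jammed} if $x_i,x_{i'}\in S_d$ for some $d$ and some $i\ne i'$. Put $\lambda(\mathbf x)=0$ if $\mathbf x$ is jammed, and $\lambda(\mathbf x)=\max\{q-4G(\mathbf x),0\}$ otherwise. Terminal $i$ receives the string formed by the first $\lambda(\mathbf x)$ bits of $x_i$.
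\end{definition}

Once the choices are made, the channel is deterministic. A \emph{box} is a set $A_1\times\dots\times A_k$ of inputs. It is \emph{monochromatic} if all $k$ outputs are constant on it. When a source $i$ is understood, $(x,y)$ denotes the input in which source $i$ sends $x$ and the others send $y\in\Sigma^{k-1}$.

\begin{proposition}
\label{prop:random}
With probability $1-o(1)$, the following all hold.
\begin{enumerate}
\item[(a)] The average of $\lambda$ over $\Sigma^k$ is at least $q-4.005$.
\item[(b)] The union of any $\lceil D/2\rceil$ of the sets $S_d$ misses fewer than $D$ symbols.
\item[(c)] For every source $i$, all $m,j\in[m^*]$ and all distinct $y^1,\dots,y^m\in\Sigma^{k-1}$, the number of $x\in\Sigma$ with $\max_aG(x,y^a)<j$ is at most $Q(1-2^{-j})^m+Q/(m^*)^2$.
\end{enumerate}
\end{proposition}

\begin{proposition}
\label{prop:box}
If $q$ is large and (b) and (c) hold, then every product distribution on $\Sigma^k$ gives mass at least $1/(7.95\,Q)$ to some monochromatic box.
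\end{proposition}

\begin{proposition}
\label{prop:converse}
Suppose that every product input distribution of a channel $W$ gives mass at least $\theta>0$ to some monochromatic box. Then $\Rzero\le\log(1/\theta)$, even with joint decoding and feedback of all outputs.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{the:upper}]
Fix a channel satisfying (a)--(c). Propositions~\ref{prop:box} and~\ref{prop:converse} give the zero-error bound. Let the inputs $X_i$ be independent and uniform, and let $Z_i$ be the outputs. An output of length $\lambda$ leaves at most $q-\lambda$ bits of $X_i$ unknown, so $I(X_i;Z_i)\ge q-4.005$ by (a). Random coding, with interference treated as noise, achieves these $k$ rates simultaneously with vanishing error \cite{EK}. Finally, $4.005+\log7.95<7$.
\end{proof}

\subsection{Proofs of the propositions}

\begin{proof}[Proof of Proposition~\ref{prop:random}]
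(a) The variables $G(\mathbf x)$ are independent, with mean $1$ and variance $2$. Their average is therefore at most $1.001$ with probability $1-o(1)$. The expected fraction of jammed inputs is at most $k^2(Dq^{-8}+1/Q)=O(q^{-2})$, where $1/Q$ accounts for equal entries. By Markov's inequality, this fraction is at most $0.001/q$ with probability $1-o(1)$. Since $q-\lambda\le4G+q\cdot\mathbf 1[\text{jammed}]$, the claim follows.

(b) A union bound over the chosen sets and over $D$ missed symbols bounds the failure probability by
\[
2^DQ^D(1-q^{-4})^{D^2/2}\le\big(2Qe^{-q^2/2}\big)^D=o(1).
\]

(c) For each choice of the parameters, the count is binomial with $Q$ trials and success probability $(1-2^{-j})^m$. By Hoeffding's inequality, it exceeds the stated bound with probability at most $\exp(-2Q/(m^*)^4)$. There are at most $k(m^*)^2Q^{km^*}=\exp(q^{O(1)})$ choices, so a union bound suffices.
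\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:box}]
Fix $\mu_1\times\dots\times\mu_k$, and let $\theta$ be the largest mass of a monochromatic box. Call $x$ \emph{light} for source $i$ if $\mu_i(x)<q^{-8}$. Call a source \emph{diffuse} if its light symbols have total mass at least $2/q$.

\emph{Case 1: two sources are diffuse.} Let $i$ be one of them. By (b), the union of any $\lceil D/2\rceil$ of the sets $S_d$ has $\mu_i$-mass at least $2/q-Dq^{-8}\ge1/q$. So one of these sets has mass at least $1/(qD)=q^{-7}$. It follows that $\mu_i(S_d)<q^{-7}$ for fewer than $D/2$ indices $d$. Hence some $S_d$ has mass at least $q^{-7}$ for both sources. The box in which both send a symbol of $S_d$, and the others send anything, consists of jammed inputs. It is monochromatic, so $\theta\ge q^{-14}\ge1/Q$.

\emph{Case 2: no source is diffuse, except possibly source $i$.} Let $\nu$ be the product of the other $k-1$ distributions. List the tuples in $\Sigma^{k-1}$ with no light entry as $y^1,y^2,\dots$, in nonincreasing order of $\nu$-mass. There are at most $m^*$ of them, and their total mass is at least $1-2k/q$.

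For an index $m$ in this list, let $j=j(m)$ be the positive integer with
\begin{equation}
\label{eq:range}
(j-1)2^j<m\le j2^{j+1}.
\end{equation}
These ranges partition the positive integers, and $j(m)\le m$. We cover $\Sigma$ by sets $A$ such that $A\times\{y^a\}$ is monochromatic for some $a\le m$.

The symbols $x$ with $\max_{a\le m}G(x,y^a)<j$ are covered by singletons, whose number is bounded by (c). Every other $x$ has some $a\le m$ for which $\lambda(x,y^a)$ is $0$ or equals $q-4g$ with $g\ge j$. When $y^a$ is fixed, the string received by terminal $i$ determines all $k$ outputs, because they have the same length. The number of strings of the lengths just listed is at most $1+\sum_{g\ge j}2^{q-4g}$. Grouping these symbols by $a$ and by that string completes a cover with at most
\[
n_m=Q(1-2^{-j})^m+\frac{Q}{(m^*)^2}+m\Big(1+\frac{16}{15}\,Q\,16^{-j}\Big)
\]
sets. One of them has $\mu_i$-mass at least $1/n_m$, and $\nu(y^a)\ge\nu(y^m)$ for $a\le m$. So $\nu(y^m)\le\theta n_m$. Summing over the list gives
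\begin{equation}
\label{eq:sum}
1-\frac{2k}{q}\le\theta\sum_{m\le m^*}n_m .
\end{equation}

Over the range \eqref{eq:range}, the geometric terms $(1-2^{-j})^m$ sum to at most $(2^j-1)e^{-(j-1)}$. That range contains $(j+1)2^j$ integers, whose mean is at most $\frac32j2^j$. Therefore
\begin{align*}
\frac1Q\sum_{m\le m^*}n_m
&\le\sum_{j\ge1}\Big((2^j-1)e^{-(j-1)}+\frac85\,j(j+1)4^{-j}\Big)+\frac1{m^*}+\frac{(m^*)^2}{Q}\\
&=\frac{2e}{e-2}-\frac{e}{e-1}+\frac{256}{135}+o(1)<7.9
\end{align*}
for large $q$. With \eqref{eq:sum}, this gives $\theta\ge1/(7.95\,Q)$ for large $q$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
Fix a zero-error code of block length $n$. We show by induction on $j$ that some product set $B_1\times\dots\times B_k$ of message tuples has size at least $\theta^j\prod_iM_i$ and produces constant outputs at times $1,\dots,j$. For $j=0$, take all tuples.

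Given such a set for $j<n$, draw a tuple from it uniformly. The past outputs are constant on the set, so even with feedback, the input of source $i$ at time $j+1$ is a function of message $i$ alone. These inputs thus have a product distribution. Choose a monochromatic box of mass at least $\theta$, and keep the tuples whose inputs fall in it. They form a product set with the required properties for $j+1$.

At $j=n$, all remaining tuples produce the same outputs, so only one remains. Hence $\prod_iM_i\le\theta^{-n}$.
\end{proof}

\section{Conclusion and open problems}
\label{sec:conc}

For $0<\e\le10^{-4}$, the least possible value of $\Rzero-\Reps/k$ over deterministic interference channels of positive capacity lies between two positive absolute constants. The same holds over channels of arbitrarily large capacity. This settles Statement~\ref{state:1} and identifies its correct form.

We have not optimized the constants $10^{-3}$ and $7$, and we do not know the limit of the infimum in \eqref{eq:main} as $R\to\infty$, even for $k=2$. We also do not know the largest $\e$ for which a positive constant is guaranteed. If the binary $\max/\min$ channel has $\Rzero=1$, as is conjectured (see \cite{KO,Sha}), then no positive constant is guaranteed at $\e=1/4$. Finally, the channels of Theorem~\ref{the:upper} are chosen at random, and it would be interesting to find explicit ones.

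\end{document}
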